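# Polynomial Hardness of Approximation for Minimum-Cost Vertex Connectivity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the vertex connectivity survivable network design problem (VC-SNDP) we are given an undirected graph on $n$ vertices, with edge costs and requirements $r_{ij}$. We seek a cheapest subgraph containing $r_{ij}$ internally vertex-disjoint paths between each pair $i,j$. Kortsarz, Krauthgamer, and Lee showed that the ratio $2^{\log^{1-\epsilon}n}$ is out of reach unless NP has quasi-polynomial-time algorithms. The known algorithms have worst-case ratios polynomial in $n$.

We show that a polynomial ratio is unavoidable. Unless P = NP, VC-SNDP has no $n^{1/6-\epsilon}$-approximation algorithm for any $\epsilon>0$. This holds even when all costs are 0 or 1 and $r_{ij}=\min\{r_i,r_j\}$ with $r_i\in\{1,k\}$, where $k$ is part of the input. For single-source requirements we obtain the factor $n^{1/12-\epsilon}$.

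Fleischer, Jain, and Williamson gave a 2-approximation algorithm for element connectivity, in which terminals never fail. We show that if one of the failures may be a terminal, and requirements are unbounded, the problem becomes NP-hard to approximate within $n^{1/18-\epsilon}$. Our reductions are deterministic and do not use the PCP theorem.

## 1 Introduction

An instance of survivable network design consists of an undirected graph with nonnegative edge costs and a requirement $r_{ij}$ for each pair of vertices. A subgraph is feasible if $i$ and $j$ stay connected after any $r_{ij}-1$ failures, and we want a feasible subgraph of least cost. The versions of the problem differ in what may fail.

- In EC-SNDP only edges fail.
- In the *element connectivity problem* (ELC) some vertices are designated as terminals, and only pairs of terminals have requirements. Edges and nonterminals, together called *elements*, may fail.
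- In VC-SNDP any edge, and any vertex other than $i$ and $j$, may fail.

We write $n$ for the number of vertices and $k=\max r_{ij}$. A *$\rho$-approximation algorithm* runs in polynomial time and, on every feasible instance, returns a solution of cost at most $\rho$ times the optimum.

Fleischer, Jain, and Williamson [8] studied how far the factor 2 that Jain [9] obtained for EC-SNDP extends to vertex failures. They achieved it for ELC, and for VC-SNDP with $k\le 2$. They also gave instances with $r_{ij}=\min\{r_i,r_j\}$ and $r_i\in\{1,k\}$ in which a basic solution of the residual linear program has no value above $2/n$. Their rounding argument thus loses a factor polynomial in $n$. This paper asks whether such a loss is forced on every efficient algorithm, and shows that it is.

### 1.1 Related Work

Chuzhoy and Khanna [7] gave an $O(k^3\log n)$-approximation algorithm for VC-SNDP by reducing it to ELC. In the *single-source* case all demand pairs share one vertex and have requirement $k$; here Nutov [19] obtained $O(k\log k)$. In *subset $k$-connectivity* all pairs from a set $T$ have requirement $k$; here Laekhanukit [12] obtained $O(k^2)$, and better ratios when $|T|\ge 2k$. Solving a minimum-cost flow problem for each pair gives the ratio $O(n^2)$ in every case.

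Kortsarz, Krauthgamer, and Lee [11] ruled out the ratio $2^{\log^{1-\epsilon}n}$ for VC-SNDP unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}(n)})$. The recent hardness result of Long, Mahabadi, and Tarnawski [15] for augmentation has the same form. These bounds derive from Label Cover. Obtaining a power of $n$ by that route requires polynomial hardness for Label Cover, which is the subject of the sliding scale and projection games conjectures [5, 18].

Another line of work measures hardness in terms of $k$ [6, 13, 16]. Its best bounds are due to Minzer and Zheng [17]: under randomized reductions, $k^{1/3-\epsilon}$ for VC-SNDP and $k^{1/5-\epsilon}$ for the single-source case. These hold for large constant $k$ and do not give a power of $n$.

### 1.2 Our Contribution

We prove that the following approximation problems are NP-hard for every $\epsilon>0$. In each case the costs are 0 or 1 and $k$ is part of the input.

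| Problem | Factor | Result |
|---|---|---|
| VC-SNDP with $r_{ij}=\min\{r_i,r_j\}$, $r_i\in\{1,k\}$; also subset $k$-connectivity | $n^{1/6-\epsilon}$ | Theorem 3.3 |
| Single-source VC-SNDP | $n^{1/12-\epsilon}$ | Theorem 3.4 |
| ELC with one terminal failure, for one demand pair | $n^{1/18-\epsilon}$ | Theorem 3.5 |

To our knowledge these are the first NP-hardness results for these problems with a factor polynomial in $n$. In particular, unless P = NP, the best approximation ratio for VC-SNDP is $n^{\Theta(1)}$. We do not determine the exponent.

The third problem is a natural common generalization of the two problems approximated in [8]. One motivation for ELC is that terminals rarely fail. Theorem 3.5 shows that a single terminal failure already raises the achievable ratio from 2 to a power of $n$.

We reduce directly from Exact Cover. An exact cover is a way of writing a target polynomial as a sum of given polynomials. Each demand pair corresponds to two evaluation points. It needs one additional path, and this path must compute the sum term by term at both points. After each term the path crosses two edges of cost 1, one associated with each point and the current value there.

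If an exact cover exists, we buy only the edges associated with its partial sums. The difficulty in the converse is that different demands may use different sums, chosen from exponentially many. We show that in a cheap solution most demands must draw their partial sums from a common list of polynomial size. Distinct polynomials rarely agree, so the target itself must be on this list.

Several ingredients come from earlier work. Simulating arcs by saturated undirected paths is due to Lando and Nutov [14], and blocking vertices by short paths of cost zero is used in [6, 11]. Lemma 4.3 is a weighted Johnson-type bound. We save vertices by using the induced matchings of Ruzsa and Szemerédi [21]. Repeatedly extending and pruning a short list of partial witnesses is familiar from Ogiwara and Watanabe [20]. Gaps have also been obtained without PCPs before: Umans [22] used dispersers to get a polynomial factor for a variant of monotone minimum satisfying assignment, and Barto and Kozik [3] treated constraint satisfaction with lists of constant size.

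Section 2 collects the facts we use. Section 3 states our central theorem, which concerns an auxiliary path problem, and derives the results for VC-SNDP. Section 4 proves the central theorem. Section 5 treats one terminal failure, and Section 6 discusses the limits of the construction.

## 2 Preliminaries

We speak of *vertices* and *edges* in undirected graphs, and of *nodes* and *arcs* in directed graphs. For disjoint vertex sets $S,S'$ and a subgraph $H$, let $\delta_H(S,S')$ be the set of edges of $H$ between $S$ and $S'$. For a prime $q$ we identify $\mathbb F_q$ with $\{0,\dots,q-1\}$.

In *Exact Cover* we are given subsets $A_1,\dots,A_m$ of a finite set $\Omega$, and we ask whether some of them partition $\Omega$. This problem is NP-complete [10]. By adding empty sets we may assume that $\Omega\subseteq\{0,\dots,m-1\}$.

A set $Z$ of integers is *progression-free* if $z+z'=2z''$ with $z,z',z''\in Z$ implies $z=z'=z''$.

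**Theorem 2.1 (Behrend [4])** *For every $N\ge2$ there is a progression-free set of $N$ positive integers, each at most $N\cdot2^{O(\sqrt{\log N})}$. It can be constructed in time polynomial in $N$.*

## 3 Vertex and Element Connectivity

### 3.1 Formulations

By Menger's theorem, a subgraph $H$ is feasible for VC-SNDP if and only if

$$|\delta_H(S,S')|+|V-S-S'|\ \ge\ r_{ij} \tag{1}$$

for all disjoint $S,S'\subseteq V$ and all $i\in S$, $j\in S'$. For ELC, (1) is imposed only when $V-S-S'$ contains no terminal.

We define *ELC with one terminal failure* by imposing (1) whenever $V-S-S'$ contains at most one terminal. Equivalently, $H$ must have $r_{ij}$ element-disjoint $i$–$j$ paths, and $H-c$ must have $r_{ij}-1$ such paths for every terminal $c\ne i,j$. When $k\le2$ this is the same as VC-SNDP, so [8] gives a 2-approximation algorithm in that case.

### 3.2 Scenario Paths

An instance of the *scenario path problem* consists of:

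- an acyclic digraph with node set $W$ and distinct nodes $\sigma,\tau$;
- a partition of its arcs into *free* arcs and *priced* arcs;
- two nonempty families $(B_i)_{i\in I}$ and $(B'_j)_{j\in J}$ of subsets of $W-\{\sigma,\tau\}$.

A *scenario* is a pair $(i,j)\in I\times J$. In this scenario the nodes of $B_i\cup B'_j$ are *blocked* and all others are *active*.

A set $F$ of priced arcs *serves* a scenario if some $\sigma$–$\tau$ path uses only active nodes, and only arcs that are free or in $F$. We call $F$ *feasible* if it serves every scenario, and the goal is to minimize $|F|$. This is a special case of the bulk-robust model of Adjiashvili, Stiller, and Zenklusen [1].

We prove the following theorem in Section 4.

**Theorem 3.1** *Given an Exact Cover instance with $m$ sets and an integer $\gamma\ge1$, one can construct, deterministically and in time polynomial in $m$ and $\gamma$, a prime $q=\Theta(m^6\gamma^3)$ and a scenario path instance with*

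$$|I|=|J|=q^2,\qquad |W|\le m\,q^2\,2^{O(\sqrt{\log q})},$$

*such that the following hold.*

*(i) If there is an exact cover, then some feasible set has size at most $2mq^2$.*

*(ii) If some feasible set has size at most $\gamma\cdot2mq^2$, then there is an exact cover.*

### 3.3 Implications for Vertex and Element Connectivity

From a scenario path instance we first build an undirected graph $G_0$.

- For each node $v\in W$ there is a triangle on the vertices $v^-,v^\circ,v^+$.
- For each arc $(u,v)$ there is an edge $u^+v^-$.
- There are two further vertices $s^*,t^*$, with edges $s^*\sigma^-$ and $\tau^+t^*$.

An edge that comes from a priced arc has cost 1. All other edges, here and below, have cost 0.

We obtain $G$ from $G_0$ by adding a clique on $T=\{s_i:i\in I\}\cup\{t_j:j\in J\}$. Every $s_i$ is joined to $s^*$, and every $t_j$ to $t^*$. In addition, each vertex of $T$ is joined to exactly two vertices of each triangle:

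- $s_i$ is joined to $v^-$ and $v^+$ if $v\in B_i$, and to $v^\circ$ and $v^+$ otherwise;
- $t_j$ is joined to $v^-$ and $v^+$ if $v\in B'_j$, and to $v^-$ and $v^\circ$ otherwise.

Put $k=2|W|+|T|$. For a set $F$ of priced arcs, let $G_F$ consist of all edges of cost 0 and the edges that come from $F$.

**Lemma 3.2** *In $G_F$, any two vertices of $T$ are joined by $k-1$ internally disjoint paths. Any two of the $s_i$, and any two of the $t_j$, are joined by $k$ such paths. The vertices $s_i$ and $t_j$ are joined by $k$ such paths if and only if $F$ serves $(i,j)$.*

**Proof:** Fix two vertices of $T$. The clique supplies $|T|-1$ paths between them.

Each triangle supplies two more. If the two vertices have the same neighbors in the triangle, these give two paths of length two. Otherwise their one common neighbor gives a path of length two, and the other two triangle vertices give a path of length three. This makes $k-1$ paths in all. Two of the $s_i$ have a further path through $s^*$, and two of the $t_j$ have one through $t^*$.

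Now let $s=s_i$ and $t=t_j$. Suppose that $F$ serves $(i,j)$ by the path $\sigma=v_1,\dots,v_h=\tau$. For an active node $v$, the two paths through its triangle are $s\,v^\circ\,t$ and $s\,v^+v^-\,t$. Replace the $h$ paths $s\,v_l^+v_l^-\,t$ by the $h+1$ paths

$$s\,s^*v_1^-\,t,\qquad s\,v_l^+v_{l+1}^-\,t\quad(1\le l<h),\qquad s\,v_h^+t^*\,t.$$

We now have $k$ internally disjoint paths.

Suppose instead that $F$ does not serve $(i,j)$. Let $U$ be the set of active nodes reachable from $\sigma$ through active nodes by arcs that are free or in $F$. Then $\sigma\in U$ and $\tau\notin U$. Define

$$X=\{v^-,v^+: v\text{ blocked}\}\ \cup\ \{v^-,v^\circ:v\in U\}\ \cup\ \{v^\circ,v^+:v\text{ active},\ v\notin U\} \tag{2}$$

and $S_0=\{s^*\}\cup\{v^+:v\in U\}$. Note that $|X|=2|W|$.

An arc that is free or in $F$ and starts in $U$ ends either in $U$ or at a blocked node. Hence every edge of $G_F\cap G_0$ with one end in $S_0$ has its other end in $X$.

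Let

$$S=\{s\}\cup S_0\cup\{v^\circ:v\in B'_j-B_i\},$$

and let $S'$ consist of $t$ and all vertices outside $S\cup X\cup T$. Every neighbor of $s$ in $G_0$ lies in $S\cup X$. For $v\in B'_j-B_i$, both neighbors of $v^\circ$ in $G_0$ lie in $X$. No vertex of $S-\{s\}$ is adjacent to $t$. Thus $st$ is the only edge of $G_F$ between $S$ and $S'$. The left side of (1) is therefore $1+2|W|+|T|-2=k-1$. ■

**Theorem 3.3** *Unless P = NP, for no $\epsilon>0$ is there an $n^{1/6-\epsilon}$-approximation algorithm for VC-SNDP. This holds for costs in $\{0,1\}$ and requirements $r_{ij}=\min\{r_i,r_j\}$ with $r_i\in\{1,k\}$, where $k$ is part of the input. It also holds for subset $k$-connectivity.*

**Proof:** Fix a large integer $C$, apply Theorem 3.1 with $\gamma=m^C$, and form $G$. Set $r_v=k$ for $v\in T$. For all other vertices set $r_v=1$, or $r_v=0$ in the case of subset $k$-connectivity.

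The edges of cost 0 form a connected spanning subgraph, and they may be added to any solution. By Lemma 3.2, $G_F$ is a feasible solution exactly when $F$ is feasible. Its cost is $|F|$.

As $m\to\infty$,

$$n=3|W|+|T|+2\ \le\ m\,q^{2+o(1)}\ \le\ \gamma^{6+13/C+o(1)}.$$

So for a suitable $C=C(\epsilon)$ and all large $m$ we have $n^{1/6-\epsilon}\le\gamma$.

Given the approximation algorithm, we decide Exact Cover as follows. We first test by maximum flow computations whether $G$ itself is feasible. If it is not, there is no exact cover by Theorem 3.1(i). Otherwise we run the algorithm. By (i) and (ii), its solution costs at most $\gamma\cdot2mq^2$ if and only if an exact cover exists. ■

By Lemma 3.2, the edges of cost 0 already provide $k-1$ paths for every pair in $T$. The theorem therefore also applies to augmenting connectivity by one.

**Theorem 3.4** *Unless P = NP, for no $\epsilon>0$ is there an $n^{1/12-\epsilon}$-approximation algorithm for single-source VC-SNDP with $k$ part of the input, even with costs in $\{0,1\}$.*

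**Proof:** Rewrite the instance of Theorem 3.1 so that the first family consists of the empty set alone, and the second lists the blocked sets of all $q^4$ scenarios. This does not change which sets $F$ are feasible.

Form $G$, and require $k$ paths from the unique vertex $s_i$ to every $t_j$. Now $n=O(q^4)=O(\gamma^{12+24/C})$, and we conclude as in Theorem 3.3. ■

We prove the last of our three results in Section 5.

**Theorem 3.5** *Unless P = NP, for no $\epsilon>0$ is there an $n^{1/18-\epsilon}$-approximation algorithm for ELC with one terminal failure and $k$ part of the input. This holds even if costs are in $\{0,1\}$ and only one pair has a positive requirement.*

## 4 Proof of Theorem 3.1

Set

$$g=2\gamma m,\qquad K=36mg^2,$$

and choose a prime $q$ with

$$\frac{K^2m}{g}\ \le\ q\ \le\ \frac{2K^2m}{g}. \tag{3}$$

Since $K^2m/g=1296\,m^3g^3$, we have $q=\Theta(m^6\gamma^3)$.

All polynomials below lie in $\mathbb F_q[x]$ and have degree less than $m$. Two distinct ones therefore agree at fewer than $m$ points. Define

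$$p_h=\sum_{\omega\in A_h}x^\omega\quad(1\le h\le m),\qquad p=\sum_{\omega\in\Omega}x^\omega.$$

A *run* is a sequence $0=P_0,P_1,\dots,P_m$ with $P_h\in\{P_{h-1},\,P_{h-1}+p_h\}$ for each $h$. Because $q>m$, an exact cover exists if and only if some run has $P_m=p$.

We take $I=J=\mathbb F_q^2$. A scenario is thus given by a *left index* $(\theta,\alpha)$ and a *right index* $(\theta',\alpha')$. A path will carry the pair $(P_h(\theta),P_h(\theta'))$ along a run. The *masks* $\alpha$ and $\alpha'$ hide one of these two values while the other is being paid for.

### 4.1 The Digraph

A *layer* is a set of nodes indexed by a finite abelian group $\Lambda$.

**Switches.** A *switch* with offset $e\in\Lambda$ joins two layers. For each $u\in\Lambda$ it has two paths of two free arcs, each with its own middle node. Both start at node $u$ of the first layer. One ends at node $u$ of the second layer, and the other at node $u+e$.

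Each switch is assigned either to the left index or to the right index. That index sets the switch by blocking all middle nodes of one of the two kinds. The sets $B_i$ and $B'_j$ consist of the middle nodes blocked in this way.

**Shifters.** Put $\lceil\log_2q\rceil$ switches in series, with offsets $e,2e,4e,\dots$, all assigned to the same index. Let $\mu\in\{0,\dots,q-1\}$ be a number determined by that index, and set the switches according to the binary digits of $\mu$. The only active route from $u$ then ends at $u+\mu e$. We call this a *shifter* that adds $\mu e$. Using $-e$ instead of $e$ gives a shifter that subtracts.

**Tolls.** By Theorem 2.1 there is a progression-free set $Z\subseteq\{1,\dots,M_0\}$ with $|Z|=q^2$ and $M_0\le q^2\,2^{O(\sqrt{\log q})}$. Let $M=2M_0+1$, and fix a bijection $\phi:\mathbb F_q^2\to Z$.

A *left toll* joins two layers indexed by $\mathbb F_q^2$. It consists of the following parts in series.

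1. A shifter that adds $(0,\alpha)$.
2. Free arcs from each $(a,c)$ to node $\phi(a,c)$ of a layer indexed by $\mathbb Z_M$.
3. A shifter that adds $\theta$.
4. For each $(y,a,c)\in\mathbb F_q^3$, a priced arc $e(y,a,c)$ from node $y+\phi(a,c)$ to node $y+2\phi(a,c)$ of the next layer, also indexed by $\mathbb Z_M$.
5. A shifter that subtracts $\theta$.
6. Free arcs from each node $2\phi(a,c)$ to node $(a,c)$ of a layer indexed by $\mathbb F_q^2$.
7. A shifter that subtracts $(0,\alpha)$.

All of its shifters are assigned to the left index.

**Lemma 4.1** *In any scenario, there is exactly one active route through a left toll from the node $(a,b)$. It ends at $(a,b)$, and its only priced arc is $e(\theta,a,b+\alpha)$.*

**Proof:** Let $z=\phi(a,b+\alpha)$. After part 3 the route is at $\theta+z$. Suppose it takes the priced arc from $y+z'$ to $y+2z'$, where $z'\in Z$. Then $y+z'\equiv\theta+z\pmod M$, so after part 5 the route is at $z+z'$.

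It can continue only if $z+z'\equiv2z''\pmod M$ for some $z''\in Z$. Both sides lie between $2$ and $2M_0$, so they are equal as integers. Hence $z=z'=z''$. Since $q\le M$, it follows that $y=\theta$. This choice does give a route, and parts 6 and 7 lead it to $(a,b)$. ■

A *right toll* is defined in the same way, with the two coordinates exchanged and with $(\theta',\alpha')$ in place of $(\theta,\alpha)$. Its route from $(a,b)$ ends at $(a,b)$ and uses one priced arc, $e'(\theta',b,a+\alpha')$.

**The whole digraph.** We start with a layer indexed by $\mathbb F_q^2$, whose node $(0,0)$ is $\sigma$. There follow $m$ *rounds*. Round $h$ has three parts in series.

- First comes a *choice*. Two layers are joined by free arcs from each $(a,b)$ to $(a,b)$. In parallel, they are joined by a shifter that adds $(p_h(\theta),0)$ followed by a shifter that adds $(0,p_h(\theta'))$.
- Next comes a left toll, with priced arcs $e_h(y,a,c)$.
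- Last comes a right toll, with priced arcs $e'_h(y,a,c)$.

After round $m$, two shifters subtract $(p(\theta),0)$ and $(0,p(\theta'))$. Node $(0,0)$ of the last layer is $\tau$.

Every shifter depends on only one of the two indices. The digraph is acyclic, has $O(mM\log q)$ nodes, and can be built in polynomial time.

Fix a set $F$ of priced arcs and a scenario. We say that a polynomial $P$ *passes round $h$* if $F$ contains both

$$e_h\big(\theta,\,P(\theta),\,P(\theta')+\alpha\big)\quad\text{and}\quad e'_h\big(\theta',\,P(\theta'),\,P(\theta)+\alpha'\big). \tag{4}$$

**Lemma 4.2** *The set $F$ serves the scenario if and only if there is a run such that $P_h$ passes round $h$ for all $1\le h\le m$, and $P_m$ agrees with $p$ at $\theta$ and at $\theta'$.*

**Proof:** By Lemma 4.1, an active path from $\sigma$ to the last layer is determined by the branch it takes in each choice. These decisions define a run, and every run arises in this way.

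The path enters and leaves both tolls of round $h$ at $(P_h(\theta),P_h(\theta'))$. Its priced arcs in that round are those of (4) with $P=P_h$. It ends at $(P_m(\theta)-p(\theta),\,P_m(\theta')-p(\theta'))$. ■

**Proof of Theorem 3.1(i):** Take a run with $P_m=p$. Let $F$ consist of the arcs $e_h(y,P_h(y),c)$ and $e'_h(y,P_h(y),c)$, for all $1\le h\le m$ and all $y,c\in\mathbb F_q$. Then $|F|=2mq^2$, and the run satisfies the conditions of Lemma 4.2 in every scenario. ■

### 4.2 Decoding a Cheap Solution

For the rest of this section, $F$ is a feasible set with $|F|\le\gamma\cdot2mq^2=gq^2$. Define

$$\lambda_h(y,a)=\frac{|\{c: e_h(y,a,c)\in F\}|}{q},\qquad w_h(P)=\frac1q\sum_{y\in\mathbb F_q}\lambda_h(y,P(y)).$$

Define $\lambda'_h$ and $w'_h$ in the same way from the arcs $e'_h$.

**Lemma 4.3** *If $\mathcal C$ is a set of at most $2K$ polynomials, then for every $h$,*

$$\sum_{P\in\mathcal C}w_h(P)\le3g\qquad\text{and}\qquad\sum_{P\in\mathcal C}w'_h(P)\le3g.$$

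**Proof:** By symmetry it suffices to prove the first bound. Write $\lambda=\lambda_h$. Since $0\le\lambda\le1$,

$$\sum_{y,a}\lambda(y,a)^2\ \le\ \sum_{y,a}\lambda(y,a)\ \le\ \frac{|F|}{q}\ \le\ gq.$$

Let $N(y,a)$ be the number of $P\in\mathcal C$ with $P(y)=a$, and let $N_0=\max\{N-1,0\}$. Counting the agreements of ordered pairs of distinct members of $\mathcal C$ gives

$$\sum_{y,a}N_0(y,a)^2\ \le\ \sum_{y,a}N(y,a)\big(N(y,a)-1\big)\ \le\ 4K^2m.$$

We have $N\le1+N_0$. By the Cauchy–Schwarz inequality,

$$\sum_{P\in\mathcal C}w_h(P)=\frac1q\sum_{y,a}\lambda(y,a)N(y,a)\ \le\ \frac{gq+\sqrt{gq}\,\sqrt{4K^2m}}{q}\ =\ g+2K\sqrt{\frac{gm}{q}}.$$

By (3), the last term is at most $2g$. ■

From now on $\theta,\alpha,\theta',\alpha'$ are independent and uniform in $\mathbb F_q$.

**Lemma 4.4** *A fixed polynomial $P$ passes round $h$ with probability $w_h(P)\,w'_h(P)$.*

**Proof:** Condition on $\theta$ and $\theta'$. Because of the masks, the third arguments of the two arcs in (4) are independent and uniform. The conditional probability of passing is thus $\lambda_h(\theta,P(\theta))\cdot\lambda'_h(\theta',P(\theta'))$. The first factor depends only on $\theta$ and the second only on $\theta'$. Taking expectations gives the claim. ■

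We now define sets of polynomials $\mathcal L_0,\dots,\mathcal L_m$, each of size at most $K$. Let $\mathcal L_0=\{0\}$. Given $\mathcal L_{h-1}$, let

$$\mathcal C_h=\mathcal L_{h-1}\cup\{P+p_h:P\in\mathcal L_{h-1}\}.$$

If $|\mathcal C_h|\le K$, set $\mathcal L_h=\mathcal C_h$. Otherwise let $\mathcal L_h$ consist of $K$ members of $\mathcal C_h$ with the largest values of $w_h$. These sets depend on $F$ but not on the scenario.

**Lemma 4.5** *For each $h$, the probability that some member of $\mathcal C_h-\mathcal L_h$ passes round $h$ is at most $1/(4m)$.*

**Proof:** Since $|\mathcal C_h|\le2K$, Lemma 4.3 applies to $\mathcal C_h$. If $P\in\mathcal C_h-\mathcal L_h$, then $K$ members of $\mathcal C_h$ have weight at least $w_h(P)$. Hence $w_h(P)\le3g/K$. By Lemma 4.4 and the union bound, the probability in question is at most

$$\sum_{P\in\mathcal C_h-\mathcal L_h}w_h(P)\,w'_h(P)\ \le\ \frac{3g}{K}\sum_{P\in\mathcal C_h}w'_h(P)\ \le\ \frac{9g^2}{K}\ =\ \frac1{4m}.\qquad■$$

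This is the step that needs two independent evaluation points. The first makes each discarded polynomial unlikely to pass, and the second bounds the sum over all of them.

**Proof of Theorem 3.1(ii):** Consider the following two events.

(a) For some $h$, a member of $\mathcal C_h-\mathcal L_h$ passes round $h$.

(b) Some $P\in\mathcal L_m$ with $P\ne p$ satisfies $P(\theta)=p(\theta)$.

By Lemma 4.5, event (a) has probability at most $1/4$. By (3), event (b) has probability at most $Km/q\le g/K<1/4$. Fix a scenario in which neither occurs.

Since $F$ serves this scenario, there is a run as in Lemma 4.2. We claim that $P_h\in\mathcal L_h$ for every $h$. This is clear for $h=0$. If $P_{h-1}\in\mathcal L_{h-1}$, then $P_h\in\mathcal C_h$. As $P_h$ passes round $h$ and (a) does not occur, $P_h\in\mathcal L_h$.

In particular $P_m\in\mathcal L_m$. We also have $P_m(\theta)=p(\theta)$. As (b) does not occur, $P_m=p$, and an exact cover exists. ■

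## 5 Element Connectivity with One Terminal Failure

We now prove Theorem 3.5. In Section 3.3 the scenario was selected by the demand pair. Here there is only one pair, and the scenario is selected by the terminal that fails.

Let $D=I\times J$. Start with the graph $G_0$, all of whose vertices are nonterminals. Add terminals $s$ and $t$, and a terminal $c_d$ for each $d\in D$. All new edges have cost 0.

- Join $s$ to $s^*$ and to every $v^+$.
- Join $t$ to $t^*$, to every $v^-$, and to every $v^\circ$.
- Join every $c_d$ to both $s$ and $t$.

When $c_d$ fails, $s$ should behave as though it were adjacent to $v^\circ$ for each active $v$, and to $v^-$ for each blocked $v$. To arrange this, call the vertices $v^\circ$ and $v^-$ *ports*, and set

$$D(v^\circ)=\{d: v\text{ is blocked in }d\},\qquad D(v^-)=\{d:v\text{ is active in }d\}.$$

If a port $y$ has $D(y)=\emptyset$, add the edge $sy$. Otherwise add the following nonterminals:

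- for each $d\in D(y)$, a *relay* adjacent to $s$ and $c_d$;
- for each $d\in D(y)$, a *feeder* $f_{y,d}$ adjacent to $c_d$ and $y$;
- $|D(y)|-1$ *drains*, each adjacent to $t$ and to all feeders of $y$.

Let $Q$ be the total number of drains. The only positive requirement is

$$r_{st}=r=Q+|D|+2|W|+1.$$

Let $H_F$ consist of all edges of cost 0 and the edges that come from $F$.

**Lemma 5.1** *For each $d\in D$, the graph $H_F-c_d$ has $r-1$ element-disjoint $s$–$t$ paths if and only if $F$ serves $d$.*

**Proof:** Suppose $F$ serves $d$. There are $|D|-1$ paths $s\,c_{d'}\,t$ with $d'\ne d$.

For each port $y$ and each $d'\in D(y)-\{d\}$, we can go from $s$ through the corresponding relay and $c_{d'}$ to $f_{y,d'}$. These segments are element-disjoint, and there are at least as many of them as $y$ has drains. Continue one of them through each drain to $t$. Over all ports this gives $Q$ paths.

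If $d\notin D(y)$, then either the edge $sy$ exists, or one segment is left over and can be continued to $y$. So we have unused routes from $s$ to $v^\circ$ for every active $v$, and to $v^-$ for every blocked $v$.

Treat these routes as edges. Then $s$ and $t$ are attached to $G_0$ exactly as $s_i$ and $t_j$ are in Section 3.3, with $B_i$ the blocked set of $d$ and $B'_j=\emptyset$. The proof of Lemma 3.2 gives $2|W|+1$ further paths through $G_0$. The total is $r-1$.

Conversely, suppose $F$ does not serve $d$. Define $U$, $X$, and $S_0$ for this scenario as in the proof of Lemma 3.2. By (2), $X$ contains every port $y$ with $d\notin D(y)$. Delete the following elements from $H_F-c_d$:

- the $2|W|$ vertices of $X$;
- the $|D|-1$ edges $c_{d'}t$ with $d'\ne d$;
- all drains of each port $y$ with $d\notin D(y)$;
- all feeders $f_{y,d'}$ with $d'\ne d$ of each port $y$ with $d\in D(y)$.

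The last two items remove $Q$ vertices, so we have deleted $r-2$ elements.

Let $S$ consist of $s$, the set $S_0$, all relays, the terminals $c_{d'}$ with $d'\ne d$, and the feeders of the ports $y$ with $d\notin D(y)$. We check that no remaining edge leaves $S$.

- Every neighbor of $s$ in $G_0$ lies in $S_0\cup X$. Its other remaining neighbors are relays and terminals $c_{d'}$.
- Every neighbor of $S_0$ lies in $X\cup\{s\}$.
- A relay has no neighbor outside $S$ other than possibly $c_d$.
- A terminal $c_{d'}\in S$ has lost its edge to $t$, and each of its feeders is deleted or lies in $S$.
- A feeder in $S$ has lost its port and all of its drains.

Since $t\notin S$, there are at most $r-2$ element-disjoint $s$–$t$ paths in $H_F-c_d$. ■

**Proof of Theorem 3.5:** If $H_F$ is feasible, then $F$ is feasible by Lemma 5.1. If $F$ is feasible, the lemma gives $r-1$ paths in every $H_F-c_d$. Adding $s\,c_d\,t$ to one such system gives $r$ element-disjoint paths in $H_F$. So $H_F$ is feasible exactly when $F$ is, and its cost is $|F|$.

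For the instance of Theorem 3.1 with $\gamma=m^C$, the number of vertices is

$$n=O(|D|\,|W|)\ \le\ m\,q^{6+o(1)}\ \le\ \gamma^{18+37/C+o(1)}.$$

We conclude as in Theorem 3.3. ■

## 6 Limits of the Construction

In our instances $k$ grows as a power of $n$, so they say nothing about fixed $k$. Since $k<n$ in Theorem 3.3, that theorem does exclude every ratio of the form $k^{1/6-\epsilon}\,n^{o(1)}$ for general $k$, unless P = NP.

We have no reason to believe that the exponent $1/6$ is optimal. A path has to remember two field elements, which takes $q^2$ nodes per layer, and Lemmas 4.3 and 4.5 support a gap of about $q^{1/3}$. A hash family with stronger list recovery properties could improve the second figure.

Finally, the argument does not prove polynomial hardness for Label Cover. Each of our scenarios examines $2m$ priced arcs in sequence, whereas a Label Cover constraint [2] examines two labels. The reduction works because vertex failures let each demand confine its path to its own subnetwork throughout this long sequence.
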